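# Spatial Coupling by Interleaving: Regular LDPC Codes for High-Order Shaped Bit-Metric Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interleaver is proposed that makes an uncoupled low-density parity-check (LDPC) code decode like a spatially coupled one. The setting is probabilistically shaped, Gray-labeled $2^m$-ASK with large $m$, correspondingly high SNR, and all parity bits on the sign level. Belief propagation (BP) is analyzed by density evolution, with the bits of each level in random order. For every locally tree-like sequence of regular codes with column weight $d\ge3$, the interleaver makes BP succeed once the design rate lies $C[\exp(-d/C)+(\ln m/m)^{1/(d-1)}]$ bits per symbol below the bit-metric decoding rate, where $C$ is a constant. A uniformly random interleaver needs a constant gap. For random regular codes, a converse is derived that holds for every assignment of code bits to bit levels. For these codes, the least gap over all column weights and assignments is $\exp(-\Theta(\sqrt{\ln m}))$, and the proposed interleaver is optimal within a constant factor when $(\ln m)^{2/3}\le d=o(\ln m)$.

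## I. Introduction

*Signal shaping with bit-metric decoding* (SS-BMD) [1] places a distribution matcher in front of a systematic binary encoder and sends the parity bits as the signs of *amplitude shift keying* (ASK) symbols. The scheme is now known as probabilistic amplitude shaping [2]. Let $\boldsymbol B=(B_1,\dots,B_m)$ be the label of the channel input and let $Y$ be the output. In [1], it was shown that the rate

$$R_{\rm BMD}=\mathbb H(\boldsymbol B)-U,\qquad U=\sum_{i=1}^m\mathbb H(B_i|Y)\tag{1}$$

is achievable. The implementation in [1] uses an off-the-shelf LDPC code and stays about 0.9 dB away from (1). The author attributes this gap to the code, compares four interleavers by simulation, leaves open which interleaver is optimal, and suggests a joint design of code and interleaver. We ask how much of the gap to (1) the interleaver can remove when the code is given.

The authors of [3], [4], [5] match the bit levels to the node classes of a code, such as degrees or protograph types. An unstructured regular code has only one class. Spatial coupling raises the BP threshold of a regular ensemble to its *maximum a posteriori* (MAP) threshold [6], [7], and it was applied to bit-interleaved modulation in [8]. In [9], [10], [11], a decoding wave is started by reliable bit levels or by shortening. These works are the closest to ours, and they require a code that is already coupled. Uncoupled ensembles designed to work near capacity are studied in [12].

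In Sec. III, we show that for large $m$, the interleaver alone can provide the gain of spatial coupling, for any locally tree-like regular code. We call our scheme the *coupling interleaver* and describe it in Sec. IV. We also show that on random regular codes, no assignment of code bits to levels approaches (1) faster than $\exp(-O(\sqrt{\ln m}))$, which the coupling interleaver matches up to the constant in the exponent. Earlier converses for parallel channels [13] depend on the parity-check density and vanish as the column weight grows.

*Our results are asymptotic in $m$, and they concern BP with the block length tending to infinity before the number of iterations. They do not identify the best interleaver for the 8-ASK system of [1].*

## II. System Model

### A. Channel

We consider a memoryless channel with $m\ge2$ bit levels. The sign $B_1$ is uniform and independent of $B_2\cdots B_m$. Let $e_i$ be the error probability of the MAP estimate of $B_i$ from $Y$. Throughout, we assume that for some $A\ge2$

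$$e_i\le A\,2^{i-m}\quad(1\le i\le m),\qquad \frac1A\le U\le1-\frac1A.\tag{2}$$

The letter $C$ denotes sufficiently large constants that depend only on $A$.

For example, take the Gray-labeled points $\pm\Delta,\pm3\Delta,\dots,\pm(2^m-1)\Delta$ in Gaussian noise of unit variance. Level $i$ changes its value at $2^{i-1}$ thresholds. The nearest-point detector errs on level $i$ only if the noise crosses one of them, so

$$e_i\le2^{i}\max_{\boldsymbol b}P_{\boldsymbol B}(\boldsymbol b)\sum_{k\ge0}Q\big((2k+1)\Delta\big)$$

where $Q$ is the Gaussian tail function. Let the point $x\Delta$ have probability proportional to $\exp(-\nu x^2/4^m)$, with $\nu\ge0$ fixed. Then $2^m\max P_{\boldsymbol B}$ is bounded, and neighboring points are confused with a probability bounded away from zero. Thus, for each sufficiently large fixed $\Delta$, condition (2) holds with one $A$ for all $m$. The SNR is of order $4^m$.

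### B. Codes and Interleavers

A $(d,D)$-regular Tanner graph has $n$ variable nodes of degree $d\ge3$ and $N=nd/D$ checks of degree $D$. A codeword fills $n/m$ symbols, so the number of checks per symbol is

$$\rho=md/D.$$

The design rate is $\mathbb H(\boldsymbol B)-\rho$, and *its gap to (1) is $\rho-U$*. As in [1], we require $\rho\le1$.

A sequence of graphs is *locally tree-like* if it has $o(n)$ cycles of each fixed length. A sequence of *random regular graphs*, drawn from the configuration model, is almost surely locally tree-like, and its true rate tends to the design rate [14, Chap. 3].

A *bit mapping* assigns $n/m$ variable nodes to each level. The interleaver consists of the bit mapping and an independent, uniformly random ordering of each level. The mapping is *admissible* if the parity-check columns on level 1 contain a basis of the column space. A systematic encoder can then put all parity bits on the signs.

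### C. Decoder

We assume an ideal matcher, and we scramble the parity bits with a random sequence known to the receiver, as in [15]. For an admissible mapping, the labels are then i.i.d. with distribution $P_{\boldsymbol B}$, and the receiver knows the syndrome of the transmitted word. In the converse, we use this model for all mappings.

The receiver runs flooding BP on the soft information $\ln[P_{B_i|Y}(0|Y)/P_{B_i|Y}(1|Y)]$ of [1], without iterative demapping. Let $P_{\rm b}(n,t)$ be the bit error probability after $t$ iterations. We say that *BP succeeds* if

$$\lim_{t\to\infty}\limsup_{n\to\infty}P_{\rm b}(n,t)=0.$$

## III. The Gap to the BMD Rate

### A. Achievable Gap

Define $\eta=(\ln m/m)^{1/(d-1)}$.

**Theorem 1.** *Suppose that (2) holds and*

$$U+C\big[\exp(-d/C)+\eta\big]\le\rho\le1.\tag{3}$$

*Then every locally tree-like sequence of $(d,D)$-regular graphs has admissible bit mappings for which BP succeeds.*

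For a fixed column weight, such as $d=3$, the same interleaver approaches the MAP threshold. The *average bit channel* uses one of the $m$ symmetrized bit channels, chosen uniformly and known to the receiver.

**Theorem 2.** *Suppose that (2) holds. Let $D_0$ be even, and suppose that the conditional entropy per bit of the random $(d,D_0)$-regular ensemble tends to zero on the average bit channel. Put $\rho_0=md/D_0$. Then the conclusion of Theorem 1 holds whenever*

$$\rho_0+C_d\,\eta\le\rho\le1\tag{4}$$

*where $C_d$ depends only on $A$ and $d$.*

*Proof:* Both theorems are proved in Appendix B. ∎

### B. Converse

**Theorem 3.** *Suppose that (2) holds, that $\rho\le1$, and that BP succeeds on a locally tree-like sequence of $(d,D)$-regular graphs.*

1. *For all bit mappings, $\rho-U\ge\exp(-Cd)$.*
2. *For uniformly random bit mappings, $\rho-U\ge1/C$.*
3. *Let $d\ge C\sqrt{\ln m}$. For almost every sequence of random regular graphs and all bit mappings, which may depend on the graphs,*

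$$\rho-U\ge\frac1C\,m^{-1/d}\exp\Big(-\frac{C\ln^2m}{d^3}\Big).\tag{5}$$

*Proof:* See Appendix C. ∎

Part 1 is a density bound of the known type [13], and part 2 follows from it by a standard argument. The new converse is part 3.

Let $\varepsilon(d)$ be the least gap $\rho-U$, over all $D$ with $\rho\le1$, at which random $(d,D)$-regular graphs almost surely have admissible mappings for which BP succeeds. Put $\varepsilon(d)=\infty$ if there is no such $D$.

**Corollary 1.** *If (2) holds and $m\ge C$, then*

$$\exp\big(-C\sqrt{\ln m}\big)\le\inf_{d\ge3}\varepsilon(d)\le\exp\big(-\sqrt{\ln m}/C\big).$$

*Moreover, for $(\ln m)^{2/3}\le d\le(\ln m)/C$,*

$$m^{-1/d}/C\le\varepsilon(d)\le C\,m^{-1/d}.$$

*Proof:* The first lower bound follows by part 1 of Theorem 3 for $d<C\sqrt{\ln m}$ and by part 3 otherwise. The second follows by part 3. Consecutive values of $md/D$ in $(0,1]$ differ by at most $1/m$, and $U\le1-1/A$. The first upper bound thus follows by Theorem 1 with $d=\lceil\sqrt{\ln m}\rceil$. For the second, $\exp(-d/C)$ and $\eta$ are both $O(m^{-1/d})$ in the stated range. ∎

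### C. Discussion

The idea of the converse is as follows. A successful decoder must pass through a state in which few bits are uncertain. In a random graph, these bits touch many more checks than are needed to resolve them, however the bits were chosen. The surplus checks are lost rate. In our construction, this loss appears as the termination loss of the coupled chain.

The theorems also apply to a fixed binary-input symmetric channel with capacity in $(0,1)$. Let level $m$ be this channel and reveal the other levels to the receiver. Then (2) holds, and a bit mapping amounts to shortening the code to length $n/m$. Hence every locally tree-like regular code with large $d$ and sufficiently high rate can be shortened to a code that works near capacity under BP.

## IV. Interleaver Design

By (2), only $O(\ln m)$ levels carry appreciable noise. The interleaver chooses which variable nodes use these levels, so it can choose nodes that form a coupled chain.

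Put $\beta=m^{-6}$ and $J=\lceil\log_2(A/\beta)\rceil$. We call the levels in $\mathcal I=\{m-J+1,\dots,m\}$ *noisy*. All other levels have $e_i\le\beta$. Choose a rational $\omega$ and define $p$ by

$$(2J/m)^{1/(d-1)}\le\omega\le2(2J/m)^{1/(d-1)},\qquad p=\frac{1+3\omega}{m}.$$

We have $1/m\le\omega=O(\eta)$. Under (3) or (4), we may therefore assume $\omega<1/6$, which implies $J<m$ and $p\le2/m$. Choose integers $w\ge mD$ and $L$ with $w/L=\omega$, and define the windows $W_k=\{k,\dots,k+w-1\}$.

1. Fix a set $T$ of variable nodes whose columns form a basis of the column space. We have $|T|\le N\le n/m$.
2. Give each check an independent, uniformly distributed *position* in $\{1,\dots,L\}$.
3. Given the positions, treat the variable nodes independently. For $i\in\mathcal I$ and $1\le k\le L-w+1$, give node $v$ the *type* $(i,k)$ with probability
$$pL^{d-1}w^{-d}\cdot\mathbf 1\{\text{all checks of }v\text{ have their positions in }W_k\}.\tag{6}$$
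With the remaining probability, $v$ gets no type.
4. For each $i\in\mathcal I$, map $n/m$ nodes outside $T$ with a type $(i,\cdot)$ to level $i$. Map $T$ to level 1. Fill the levels outside $\mathcal I$ arbitrarily with the remaining nodes.

At most $w$ windows contain a given position, so the probabilities (6) sum to at most $pJ\omega^{-(d-1)}\le1$.

A node with $d$ distinct checks has type $(i,k)$ with probability $p/L$. Up to $o(n)$, the expected number of candidates for level $i$ in step 4 is thus at least

$$p(1-\omega)(n-N)\ge(1+3\omega)(1-\omega)^2\frac nm>\frac nm.$$

Each type is independent of all but boundedly many others. By Chebyshev's inequality, step 4 is possible with probability tending to one. The resulting mapping is admissible.

## V. Conclusions

For high-order SS-BMD with a locally tree-like regular LDPC code, the gain of spatial coupling is available without changing the code. On random regular codes, the best bit mapping and column weight remove the gap to (1) as $m$ grows, but more slowly than any power of $m$. The constant in the exponent of Corollary 1 remains open. So do irregular codes, and interleavers that deliberately place the bits of one symbol close together in the Tanner graph.

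## Appendix A: Densities

We use symmetric densities of log-likelihood ratios. The bilinear variable node and check node operations are $\circledast$ and $\boxplus$. We write $\mathsf a\preceq\mathsf a'$ if $\mathsf a'$ is degraded with respect to $\mathsf a$, and $\mathsf o$ for the density of the perfect channel. The linear functionals $H$, $Z$, $e$ and $M_r$ are the entropy, the Bhattacharyya parameter, the error probability and the mean of $\tanh^{2r}(\cdot/2)$. Put $\langle\mathsf a,\mathsf b\rangle=H(\mathsf a\circledast\mathsf b)$. The following facts are standard [14, Chap. 4], [7, Sec. II].

- **(F1)** Both operations and mixtures preserve $\preceq$, and the functionals are monotone. Monotone sequences converge, and the operations and functionals are continuous.
- **(F2)** $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$.
- **(F3)** If $\mathsf a\preceq\mathsf a'$ and $\mathsf b\preceq\mathsf b'$, then $\langle\mathsf a'-\mathsf a,\mathsf b'-\mathsf b\rangle\ge0$. In particular, $0\le\langle\mathsf a,\mathsf b'-\mathsf b\rangle\le H(\mathsf b'-\mathsf b)$.
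- **(F4)** $H=1-\sum_{r\ge1}\alpha_rM_r$, where the weights $\alpha_r=1/(2r(2r-1)\ln2)$ sum to one. $M_r$ and $1-2e$ are multiplicative under $\boxplus$. $Z$ is multiplicative under $\circledast$ and subadditive under $\boxplus$.
- **(F5)** $2e\le H\le Z\le\sqrt{1-M_1}\le2\sqrt e$, $M_1\ge(1-2e)^2$, and $H\le e\log_2(4/e)$. Also, $\mathrm{BEC}(2e(\mathsf a))\preceq\mathsf a\preceq\mathrm{BSC}(e(\mathsf a))$.

Let $\mathsf c_i$ be the law of $\ln[P_{B_i|Y}(B_i|Y)/P_{B_i|Y}(1-B_i|Y)]$. It is symmetric, with $H(\mathsf c_i)=\mathbb H(B_i|Y)$ and $e(\mathsf c_i)=e_i$. The average bit channel is $\bar{\mathsf c}=\frac1m\sum_i\mathsf c_i$. With $K=12A$, we have by (2) and (F5)

$$\sum_i\sqrt{Z(\mathsf c_i)}\le\sqrt2\sum_ie_i^{1/4}\le K-2,\qquad\max_ie_i\ge e_*:=(2AK)^{-4}.\tag{7}$$

The second bound follows from $1/A\le\sum_iZ(\mathsf c_i)\le\sqrt2K\max_ie_i^{1/4}$.

*Density evolution:* Let $\mathsf c_v$ be the density of the level of node $v$, and let $\partial$ denote neighborhoods. For check-to-variable densities $\mathsf y_{av}$, define

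$$\mathsf x_{va}=\mathsf c_v\circledast\mathop{\circledast}_{a'\in\partial v\setminus a}\mathsf y_{a'v},\qquad\mathsf x_v=\mathsf x_{va}\circledast\mathsf y_{av},\qquad\hat{\mathsf y}_{av}=\mathop{\boxplus}_{v'\in\partial a\setminus v}\mathsf x_{v'a}.\tag{8}$$

Start from useless densities $\mathsf y^0_{av}$ and put $\mathsf y^{t+1}_{av}=\hat{\mathsf y}^t_{av}$. These densities improve with $t$, and they improve when a channel improves.

If we multiply each BP message by the sign of the transmitted bit, the syndrome cancels from the message recursion. All but $o(n)$ neighborhoods of a fixed depth are trees, and each contains two bits of one symbol with probability $O(1/n)$. Hence, uniformly over the bit mappings,

$$P_{\rm b}(n,t)=\frac1n\sum_ve(\mathsf x^t_v)+o(1).\tag{9}$$

## Appendix B: Proof of Theorems 1 and 2

Conditions (3) and (4) force $\eta$ to be small. We may thus assume that $m\ge Ad$ and that $m$ is large in terms of $A$, and for Theorem 2 also in terms of $d$. We have $\rho\ge U\ge1/A$; for Theorem 2, this is shown after (14). Therefore

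$$D\le m^2,\qquad d\le Dp\le2Ad.$$

*Comparison channels:* Let $\mathsf b=\mathrm{BSC}(\beta)$. Give every node of type $(i,k)$ the channel $\tilde{\mathsf c}_i=\mathsf c_i\boxplus\mathsf b$, and every node without a type the channel $\mathsf b$. Whatever the choices in step 4, each true channel is at least as good. It suffices to show that density evolution succeeds for the comparison channels. Define

$$\mathsf c=p\sum_{i\in\mathcal I}\tilde{\mathsf c}_i+(1-pJ)\mathsf o,\qquad\mathsf q=\mathsf b^{\boxplus(D-1)},$$

$$f(\mathsf y)=\mathsf c\circledast\mathsf y^{\circledast(d-1)},\qquad g(\mathsf x)=\mathsf q\boxplus\mathsf x^{\boxplus(D-1)}.$$

We have $H(\mathsf q)\le Z(\mathsf q)\le2D\sqrt\beta\le2/m$. By (7) and $e(\tilde{\mathsf c}_i)\le e_i+\beta$, we also have $\sum_{i\in\mathcal I}\sqrt{Z(\tilde{\mathsf c}_i)}\le K$.

*Coupled recursion:* On the regular tree, let $\tilde{\mathsf y}^t_j$ be the density sent by a check with position $j$, averaged over the positions and types in its subtree. Given $j$, the $D-1$ branches below the check are i.i.d. By (6), a child has each type $(i,k)$ with $j\in W_k$ with probability $p/w$. Given this type, its other checks have independent uniform positions in $W_k$. A child without a type sends a message at least as good as $\mathsf b$.

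Degrade the messages of the children without a type to $\mathsf b$, and apply $\boxplus\,\mathsf b$ to the other messages. Allowing the windows $k>L-w+1$ degrades the densities further. By induction, $\tilde{\mathsf y}^t_j\preceq\mathsf y^t_j$, where $\mathsf y^0_j$ is useless and, for $j,k\in\mathbb Z$,

$$\mathsf y_j^{t+1}=g(\bar{\mathsf x}^t_j),\qquad\mathsf x^t_k=\begin{cases}f(\bar{\mathsf y}^t_k),&k\ge1\\ \mathsf o,&k\le0\end{cases}\tag{10}$$

$$\bar{\mathsf x}_j=\frac1w\sum_{k:\,j\in W_k}\mathsf x_k,\qquad\bar{\mathsf y}_k=\frac1w\sum_{j\in W_k}\mathsf y_j.$$

This is the recursion of a one-sided coupled ensemble with check noise $\mathsf q$. By (F1), the densities improve with $t$ and degrade with the position. They converge to a fixed point $(\mathsf x_k,\mathsf y_j)$. As the position tends to infinity, this fixed point converges to a pair with $\mathsf x=f(\mathsf y)$ and $\mathsf y=g(\mathsf x)$.

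*Potential inequality:* We adapt the potential method of [7], [16] to the check noise. Put

$$F(\mathsf a)=\frac1d\langle f(\mathsf a),\mathsf a\rangle,\qquad G(\mathsf a)=H(\mathsf a)-\frac1D\big[H(\mathsf a\boxplus g(\mathsf a))-H(\mathsf q)\big].$$

For $\mathsf a\preceq\mathsf a'$, replace the factors $\mathsf a$ by $\mathsf a'$ one at a time. By (F2) and (F3),

$$F(\mathsf a')-F(\mathsf a)\ge\langle f(\mathsf a),\mathsf a'-\mathsf a\rangle,\qquad G(\mathsf a')-G(\mathsf a)\ge\langle g(\mathsf a),\mathsf a'-\mathsf a\rangle.$$

We sum along the chain and use $F\ge0$ and $G(\mathsf o)=0$ to get

$$F(\mathsf y)\ge\sum_k\langle\mathsf x_k,\bar{\mathsf y}_{k+1}-\bar{\mathsf y}_k\rangle=\sum_j\langle\bar{\mathsf x}_j,\mathsf y_{j+1}-\mathsf y_j\rangle,\qquad G(\mathsf x)\ge\sum_j\langle\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j,\mathsf y_j\rangle.$$

All terms are non-negative, which justifies the rearrangement. We have

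$$\langle\mathsf x,\mathsf y\rangle-F(\mathsf y)-G(\mathsf x)\overset{\rm(a)}\le\sum_j\langle\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j,\mathsf y_{j+1}-\mathsf y_j\rangle\overset{\rm(b)}\le\frac1w\sum_jH(\mathsf y_{j+1}-\mathsf y_j)\le\frac1w\tag{11}$$

where (a) follows by telescoping $\langle\bar{\mathsf x}_j,\mathsf y_j\rangle$, and where (b) follows by (F3) and $\bar{\mathsf x}_{j+1}-\bar{\mathsf x}_j=(\mathsf x_{j+1}-\mathsf x_{j+1-w})/w$.

By (F2), $D$ times the left-hand side of (11) equals

$$H(\mathsf x\boxplus\mathsf y)-H(\mathsf q)-D\big[H(\mathsf x\boxplus\mathsf y)-H(\mathsf y)\big]-\frac Dd\langle\mathsf x,\mathsf y\rangle.$$

By (F4), the first three terms sum to $\sum_r\alpha_rM_r(\mathsf q)\Pr[\mathrm{Bin}(D,1-M_r(\mathsf x))\ge2]$. This is at least $\Psi_D(\mathsf x)-H(\mathsf q)$, where

$$\Psi_D(\mathsf x)=\sum_r\alpha_r\Pr\big[\mathrm{Bin}(D,1-M_r(\mathsf x))\ge2\big].$$

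Since $w\ge mD$, we obtain

$$\Psi_D(\mathsf x)\le\frac{1+3\omega}\rho\sum_{i\in\mathcal I}H(\tilde{\mathsf c}_i\circledast\mathsf y^{\circledast d})+\frac3m.\tag{12}$$

Put $\lambda=D(1-M_1(\mathsf x))$. Since $M_r\le M_1$, we also have

$$\Psi_D(\mathsf x)\ge\Pr[\mathrm{Bin}(D,\lambda/D)\ge2]\ge\psi(\lambda):=1-(1+\lambda/2)\exp(-\lambda/2).\tag{13}$$

The function $\psi$ is increasing, and it is positive for $\lambda>0$.

*Success criterion:* Let $\zeta=1/(18AK)$ and $\lambda_0=\zeta^2/4$. We show that BP succeeds if $\lambda\le\lambda_0$.

In this case $Z(\mathsf y)\le2/m+\sqrt\lambda<\zeta$. Since $\mathsf y_j\preceq\mathsf y$, the number $z_t=\max_{1\le j\le L}Z(\tilde{\mathsf y}^t_j)$ eventually falls below $\zeta$. Given the positions of the checks of a node, its type and its incoming messages are independent. By (F4), we then have

$$z_{t+1}\le D(pK+2\sqrt\beta)z_t^{d-1}\le3AKd\,z_t^{d-1}\le z_t/2$$

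where we used $d\le3^{d-2}$. For the comparison channels, the mean of the average in (9) is at most $z_t^d+o(1)$, and $z_t\to0$. For fixed $t$, this average concentrates by Chebyshev's inequality. A diagonal argument gives one admissible mapping for each $n$ such that BP succeeds.

*Proof of Theorem 1:* Suppose that $\lambda>\lambda_0$. Put $\mathsf x^{(i)}=\tilde{\mathsf c}_i\circledast\mathsf y^{\circledast(d-1)}$, so that $\lambda=Dp\sum_{i\in\mathcal I}(1-M_1(\mathsf x^{(i)}))$. By (F5) and $Dp\ge d$,

$$H(\tilde{\mathsf c}_i\circledast\mathsf y^{\circledast d})\le Z(\mathsf x^{(i)})\le\min\big\{Z(\tilde{\mathsf c}_i),\sqrt{\lambda/d}\big\}\le\sqrt{Z(\tilde{\mathsf c}_i)}\,(\lambda/d)^{1/4}.$$

Now (12) and (13) give $\psi(\lambda_0)\le2AK(\lambda/d)^{1/4}+3/m$. Hence $\lambda\ge\kappa d$, where $\kappa>0$ depends only on $A$. By (13), $\Psi_D(\mathsf x)\ge1-2\exp(-\kappa d/4)$.

We use (12) again, this time bounding its sum by $U+JH(\mathsf b)$. This gives

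$$\rho\le U+2\exp(-\kappa d/4)+3\omega+4/m$$

which contradicts (3) for large $C$. ∎

*Proof of Theorem 2:* We use Montanari's bound [17]; see also [7, Sec. III]. For even $D_0$, any symmetric density $\mathsf x_*$, and $\mathsf y_*=\mathsf x_*^{\boxplus(D_0-1)}$, it states that the limit inferior of the expected conditional entropy per bit is at least $H(\bar{\mathsf c}\circledast\mathsf y_*^{\circledast d})-(d/D_0)\Psi_{D_0}(\mathsf x_*)$. By our assumption,

$$\sum_{i=1}^mH(\mathsf c_i\circledast\mathsf y_*^{\circledast d})\le\rho_0\Psi_{D_0}(\mathsf x_*).\tag{14}$$

A useless $\mathsf x_*$ gives $\rho_0\ge U$, as claimed above.

Now take $\mathsf x_*=(D/D_0)\mathsf x+(1-D/D_0)\mathsf o$. Below, implied constants depend on $A$ and $d$. Both $\mathsf x^{\boxplus(D-1)}$ and $\mathsf y_*$ are $\boxplus$-products of a binomial number of copies of $\frac1J\sum_{i\in\mathcal I}\mathsf x^{(i)}$. Le Cam's inequality bounds the total variation distance between $\mathrm{Bin}(k,s)$ and $\mathrm{Poisson}(ks)$ by $ks^2$. Both binomial numbers are thus within $O(J^2/m)$ of $\mathrm{Poisson}(DpJ)$. Since $1-M_r(\mathsf x)\le pJ$, the same inequality gives $\Psi_{D_0}(\mathsf x_*)=\Psi_D(\mathsf x)+O(J^2/m)$.

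By (F2) and (F3), removing $\mathsf b$ from $\tilde{\mathsf c}_i$, or $\mathsf q$ from one factor $\mathsf y$, changes an entropy in (12) by at most $2/m$. Combining (12) and (14), we get

$$\Big[1-(1+3\omega)\frac{\rho_0}\rho\Big]\Psi_D(\mathsf x)\le O(J^3/m).$$

By (4), the bracket is at least $C_d\eta-3\omega\ge\eta\ge m^{-1/2}$. For large $m$, it follows that $\psi(\lambda)\le O(J^3/\sqrt m)<\psi(\lambda_0)$, so $\lambda<\lambda_0$. ∎

## Appendix C: Proof of Theorem 3

Fix $t$. Reveal and delete the $o(n)$ variable nodes that lie on cycles of length at most $4t+2$. This only improves the densities. We carry out each of the first $t$ iterations by switching the densities from $\mathsf y^\tau_{av}$ to $\mathsf y^{\tau+1}_{av}$ one edge at a time. By (F1), every intermediate state satisfies $\hat{\mathsf y}_{av}\preceq\mathsf y^{\tau+1}_{av}\preceq\mathsf y_{av}$.

With the notation (8), we track the Bethe functional

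$$\Phi=(d-1)\sum_vH(\mathsf x_v)-\sum_aG_a,\qquad G_a=\sum_{v\in\partial a}H(\mathsf x_{va})-H\Big(\mathop{\boxplus}_{v\in\partial a}\mathsf x_{va}\Big).$$

Its initial value is

$$\Phi_0=\frac nm(\rho-U)-\sum_a\Big[1-H\Big(\mathop{\boxplus}_{v\in\partial a}\mathsf c_v\Big)\Big]+o(n).\tag{15}$$

*Monotonicity:* Switching $\mathsf y_{av}$ improves $\mathsf x_{va'}$ to $\mathsf x'_{va'}$ for the $d-1$ checks $a'\ne a$ of $v$. For each such $a'$, the change of $H(\mathsf x_v)$ equals $\langle\mathsf x'_{va'}-\mathsf x_{va'},\mathsf y_{a'v}\rangle$. By (F2), the change of $G_{a'}$ equals $\langle\mathsf x'_{va'}-\mathsf x_{va'},\hat{\mathsf y}_{a'v}\rangle$. No other term changes. By (F3), the change of $\Phi$ is

$$-\sum_{a'\ne a}\langle\mathsf x_{va'}-\mathsf x'_{va'},\ \mathsf y_{a'v}-\hat{\mathsf y}_{a'v}\rangle\le0.$$

*Lower bound on the functional:* Let $X_v$ be independent uniform bits. Observe them through the channels $\mathsf c_v$, and observe all check sums $s_a$. In a given state, $\mathsf x_{va}$ and $\mathsf x_v$ are the densities of $X_v$ given the sets $\mathcal F_{va}$ and $\mathcal F_v$ of observations in the respective computation trees. Put

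$$\mathcal F_a=\{s_a\}\cup\bigcup_{v\in\partial a}\mathcal F_{va}.$$

The trees of the $\mathcal F_{va}$, $v\in\partial a$, are disjoint. By the chain rule, $G_a=\mathbb H(X_{\partial a}|\mathcal F_a)$. All edges are at iteration $\tau$ or $\tau+1$, so $\mathcal F_v\subseteq\mathcal F_a$ for $v\in\partial a$.

Let $\epsilon_v$ be the smaller of the two posterior probabilities of $X_v$ given $\mathcal F_v$. Let $P_a$ be the probability that the product of these posteriors over $v\in\partial a$ assigns to the observed parity $s_a$. This product, conditioned on the parity, is a distribution determined by $\mathcal F_a$. We have

$$G_a\overset{\rm(a)}\le\sum_{v\in\partial a}H(\mathsf x_v)+\mathbb E\log_2P_a\overset{\rm(b)}\le\sum_{v\in\partial a}H(\mathsf x_v)-\frac12\mathbb E\Big[1-\prod_{v\in\partial a}(1-2\epsilon_v)\Big]$$

where (a) follows because cross entropy bounds entropy, and where (b) follows by $\log_2P_a\le P_a-1$ and $P_a\le\frac12[1+\prod_v(1-2\epsilon_v)]$.

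Given the observations, put each node $v$ into a set $S$ independently with probability $2\epsilon_v$. The last expectation is the probability that $a$ has a neighbor in $S$. Summing over the checks, we find that in every state

$$\Phi_0\ge\Phi\ge\frac12\mathbb E|\partial S|-\sum_vH(\mathsf x_v).\tag{16}$$

*Part 1:* Apply (16) to the final state. Since BP succeeds, $\frac1n\sum_vH(\mathsf x_v)$ vanishes as $n\to\infty$ and then $t\to\infty$. By (F4) and the inequality of arithmetic and geometric means, the sum in (15) is at least $\alpha_1N\prod_iM_1(\mathsf c_i)^{d/\rho}$. Thus

$$\rho-U\ge\alpha_1\rho\prod_i(1-2e_i)^{2d/\rho}.$$

In particular, $\rho\ge1/A$. We have $2e_i\le U\le1-1/A$, so $1-2e_i\ge\exp(-2Ae_i)$. With $\sum_ie_i\le2A$, this gives $\rho-U\ge(\alpha_1/A)\exp(-8A^3d)$.

*Part 2:* A uniformly random mapping leads to the usual density evolution on $\bar{\mathsf c}$. Let $\xi_t$ be twice the error probability of a variable-to-check message. By (F4) and the erasure channel comparison in (F5),

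$$\xi_{t+1}\ge\xi_0\big[1-(1-\xi_t)^{D-1}\big]^{d-1}.$$

By (7), $\xi_0\ge2e_*/m$, and $D-1\ge md/2$. If $\xi_t\ge\xi_0/2$, then $\xi_{t+1}\ge\xi_0[1-d\exp(-de_*/2)]$. This is at least $\xi_0/2$ once $d$ exceeds a constant that depends only on $A$. Success therefore requires a bounded $d$, and part 1 applies.

*Part 3, intermediate state:* Suppose that $0<\delta\le e_*/2$ and that, for all large $n$,

$$|S'|\ge\delta N\ \Longrightarrow\ |\partial S'|\ge\gamma N\tag{17}$$

for every set $S'$ of variable nodes. By (7), the sum $E=\sum_ve(\mathsf x_v)$ starts above $\delta N$. For large $t$, it ends below $\delta N$. Each switch changes it by at most $1/2$, so some state has $E=\delta N+O(1)$.

In this state, $\mathbb E|S|=2E$. The variance of $|S|$ is $O(n)$, because membership in $S$ depends on a bounded neighborhood. By (17), $\mathbb E|\partial S|\ge\gamma N-o(n)$. By (F5) and Jensen's inequality,

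$$\sum_vH(\mathsf x_v)\le2E\log_2\frac{2\sum_v\sqrt{e(\mathsf x_v)}}E\le2E\log_2\frac{2AKN}E$$

where we used $e(\mathsf x_v)\le Z(\mathsf c_v)$, (7) and $n/m\le AN$. Inserting both bounds in (15) and (16) gives

$$\rho-U\ge\rho\Big[\frac\gamma2-2\delta\log_2\frac{2AK}\delta\Big].$$

For $\ell\ge1$, choose $\gamma=\exp(-\ell)$ and $\delta=\gamma/(K_1\ell)$. If $K_1$ is large in terms of $A$, then $\delta\le e_*/2$, and the subtracted term is at most $(2\gamma/K_1)[\log_2(2AKK_1)+3]\le\gamma/4$. Hence (17) implies

$$\rho-U\ge\frac{\exp(-\ell)}{4A}.\tag{18}$$

*Part 3, expansion:* We use the standard union bound. With $k=\lceil\delta N\rceil$, a random regular graph violates (17) with probability at most

$$\binom nk\binom N{\lfloor\gamma N\rfloor}\gamma^{dk}\le(3n/k)^k(3/\gamma)^{\gamma N}\gamma^{dk}.$$

We have $n/k\le AK_1m\ell\exp(\ell)$ and $\gamma N\le K_1\ell k$. The bound is thus at most $\exp\{k(\ln m+K_2\ell^2-d\ell-1)\}$, where $K_2$ depends only on $A$. By the Borel–Cantelli lemma, (17) almost surely holds for all large $n$ if

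$$d\ell\ge\ln m+K_2\ell^2.\tag{19}$$

This event does not depend on the bit mapping.

Put $\theta=(\ln m)/d$ and $\ell=1+\theta+4K_2\theta^2/d$. For $d\ge C\sqrt{\ln m}$, we have $K_2\le d/2$ and $4K_2\theta\le d/2$. Therefore $\ell\le1+2\theta$ and

$$\ln m+K_2\ell^2\le\ln m+K_2+4K_2\theta+4K_2\theta^2\le\ln m+d+4K_2\theta^2=d\ell.$$

So (19) holds, and (18) with this $\ell$ gives (5). ∎

## References

[1] G. Böcherer, "Probabilistic signal shaping for bit-metric decoding," in *Proc. IEEE ISIT*, 2014, arXiv:1401.6190.

[2] G. Böcherer, F. Steiner, and P. Schulte, "Bandwidth efficient and rate-matched low-density parity-check coded modulation," *IEEE Trans. Commun.*, vol. 63, no. 12, 2015.

[3] Y. Li and W. E. Ryan, "Bit-reliability mapping in LDPC-coded modulation systems," *IEEE Commun. Lett.*, vol. 9, no. 1, 2005.

[4] G. Richter, A. Hof, and M. Bossert, "On the mapping of low-density parity-check codes for bit-interleaved coded modulation," in *Proc. IEEE ISIT*, 2007.

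[5] F. Steiner, G. Böcherer, and G. Liva, "Protograph-based LDPC code design for shaped bit-metric decoding," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2, 2016.

[6] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[7] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014, arXiv:1309.7543.

[8] A. Yedla, M. El-Khamy, J. Lee, and I. Kang, "Performance of spatially-coupled LDPC codes and threshold saturation over BICM channels," arXiv:1303.0296.

[9] C. Häger, A. Graell i Amat, A. Alvarado, F. Brännström, and E. Agrell, "Optimized bit mappings for spatially coupled LDPC codes over parallel binary erasure channels," arXiv:1309.7583.

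[10] S. Cammerer, V. Aref, L. Schmalen, and S. ten Brink, "Triggering wave-like convergence of tail-biting spatially coupled LDPC codes," arXiv:1507.01970.

[11] K. Kasai, "Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC," arXiv:2609.24568.

[12] "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

[13] I. Sason and G. Wiechman, "On achievable rates and complexity of LDPC codes for parallel channels with application to puncturing," arXiv:cs/0508072.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[15] J. Hou, P. H. Siegel, L. B. Milstein, and H. D. Pfister, "Capacity-approaching bandwidth-efficient coded modulation schemes based on low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 49, no. 9, 2003.

[16] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

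[17] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inf. Theory*, vol. 51, no. 9, 2005.
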